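\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\clk}{\operatorname{clk}}
\newcommand{\back}{\operatorname{back}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hopsets in Slightly Super-Linear Work:\\ The Optimal Exponent of the Hopbound under BP-SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the work needed to build a $(1+\epsilon,\beta)$-hopset for a weighted undirected graph with $N$ vertices and edges. For every constant $0<\rho<1$, hopsets with $O(N^{1+\rho})$ edges and hopbound $O(1/\epsilon)^{\log(1/\rho)+1}$ exist. Yet in all known algorithms whose work is close to $N^{1+\rho}$, the exponent of $1/\epsilon$ is roughly $1/\rho$ or more.

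We prove that this gap is inherent, assuming BP-SETH, the hypothesis that satisfiability of branching programs cannot be decided exponentially faster than by exhaustive search. Under this hypothesis, among algorithms that receive $\epsilon$ as input and use $N^{1+\rho+o(1)}\epsilon^{-O(1)}$ work, the least possible exponent is \emph{exactly} $\lceil 1/\rho\rceil-1$. If the hopset must also have about $N^{1+1/\kappa}$ edges, where $\rho\le 1/3$ and $\kappa\ge 1/\rho^2$, the least exponent is $\log\kappa+1/\rho\pm O(\log(1/\rho))$. Thus the exponent of the deterministic PRAM algorithm of Elkin and Matar is optimal up to a lower-order term. The hard instances have polynomially small $\epsilon$.

Under the same hypothesis, for every constant $\delta>0$, almost-linear time suffices neither for exact hopsets with hopbound $N^{1/2-\delta}$ nor for shortcut sets with diameter $N^{1/3-\delta}$, even in unweighted acyclic digraphs.
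\end{abstract}

\section{Introduction}

\subsection{The Work of Building Hopsets}\label{sec intro}

Let $G$ be an undirected graph with $n$ vertices, $m$ edges and positive weights, and write $N=n+m$. A set $H$ of weighted edges on the vertices of $G$ is a \emph{$(1+\epsilon,\beta)$-hopset} if all vertices $u,v$ satisfy
\[ d_G(u,v)\ \le\ d^{(\beta)}_{G\cup H}(u,v)\ \le\ (1+\epsilon)\,d_G(u,v), \]
where $d^{(\beta)}$ is the least length of a path with at most $\beta$ edges. We refer to $\beta$ as the \emph{hopbound}. Cohen \cite{Coh00} introduced hopsets in order to approximate shortest paths in polylogarithmic parallel time and $\tilde O(mn^\rho)$ work, for any constant $\rho>0$.

The question of which hopsets \emph{exist} is well understood. For every constant $k$ there are hopsets with $O(n^{1+1/(2^{k+1}-1)})$ edges and hopbound $O(k/\epsilon)^k$ \cite{HP19,EN19b}, and Abboud, Bodwin and Pettie \cite{ABP18} showed that this dependence on $\epsilon$ is optimal. So for size $n^{1+1/\kappa}$, the exponent of $1/\epsilon$ is $\log\kappa\pm O(1)$.

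The hopsets that we know how to \emph{build} quickly are much worse. The deterministic PRAM algorithm of Elkin and Matar \cite{EM20}, which derandomizes a construction of Elkin and Neiman \cite{EN19a}, uses $\tilde O((m+n^{1+1/\kappa})n^\rho)$ processors and $\tilde O(\beta)$ time. For constant $\kappa$ and $\rho$, it outputs $\tilde O(n^{1+1/\kappa})$ edges, with
\begin{equation}\label{eq EM}
\beta=\left(\frac{\log^{O(1)}n}{\epsilon}\right)^{\lfloor\log\kappa\rho\rfloor+\lceil\frac{\kappa+1}{\kappa\rho}\rceil-1}.
\end{equation}
The logarithmic term in the exponent comes from phases in which the degree threshold for clustering is squared. The other term, roughly $1/\rho$, comes from phases in which the work bound freezes this threshold at $n^\rho$. No lower bound on size can explain this second term. For the single-source problem, near-linear work has since been achieved by other methods \cite{Li20,ASZ20,RGH22}, but these methods do not produce $(1+\epsilon,\beta)$-hopsets.

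In this paper we show that the term $1/\rho$ is necessary, conditionally on a hypothesis about satisfiability. To state the results, consider an algorithm whose input is a graph $G$ with polynomially bounded integer weights and a number $\epsilon$ with $1/N\le\epsilon<1$. For constants $0<\rho<1$, $\kappa\ge1$ and $b\ge0$, we say that the algorithm has
\begin{itemize}
\item \emph{work exponent} $\rho$, if its sequential running time is at most $N^{1+\rho+o(1)}\epsilon^{-O(1)}$;
\item \emph{size parameter} $\kappa$, if it outputs at most $N^{1+1/\kappa+o(1)}\epsilon^{-O(1)}$ edges;
\item \emph{hopbound exponent} $b$, if its output is a $(1+\epsilon,\,N^{o(1)}\epsilon^{-b})$-hopset.
\end{itemize}

Assuming BP-SETH (Hypothesis \ref{hyp}), we prove that work exponent $\rho$ forces
\[ b\ \ge\ \lceil 1/\rho\rceil-1 \]
(Theorem \ref{thm main}). The Thorup--Zwick construction attains this value, so the bound is tight for every $\rho$. The bound applies to randomized algorithms, and it restricts neither their depth nor the structure of their output. For example, hopsets with hopbound $O(1/\epsilon^2)$ and $O(n^{8/7})$ edges exist, but under BP-SETH finding any hopset with this hopbound requires work exponent $1/3$.

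Under the same hypothesis, we also show that the prices of small work and of small size \emph{add up}. For $\rho\le1/3$ and $\kappa\ge1/\rho^2$, work exponent $\rho$ and size parameter $\kappa$ force
\[ b\ \ge\ \lfloor 1/\rho\rfloor+\lfloor\log(\kappa\rho^2)\rfloor-2 \]
(Theorem \ref{thm size}). The algorithm of \cite{EM20} is within an additive $\log(1/\rho)+6$ of this bound.

In both theorems the hard instances are weighted, and they have $\epsilon=N^{-\Theta(1)}$, with a small constant in the exponent. For constant $\epsilon$ we prove a separate implication (Theorem \ref{thm const}). Suppose that within the same resources one could achieve, for every constant $\epsilon$, a hopbound that is independent of $N$ and is $o(\epsilon^{-K})$ as $\epsilon\to0$, where $K$ is the respective bound above. Then cliques in hypergraphs could be detected with a saving in the exponent that does not depend on the uniformity. Fischer's recent algorithm \cite{Fis26} has a saving that shrinks with the uniformity, and we know of no algorithm that avoids this. We prove no lower bound for a single fixed value of $\epsilon$.

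\subsection{The Hypothesis}

\begin{hypothesis}[BP-SETH]\label{hyp}
For all constants $\gamma,\xi>0$, no randomized algorithm decides in time $O(2^{(1-\xi)\nu})$ whether a given branching program with $\nu$ Boolean variables and at most $2^{\gamma\nu}$ nodes accepts some input.
\end{hypothesis}

Hypotheses of this kind were proposed by Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW16}. The version above is a weak one: it follows from the analogous statement for NC circuits, for formulas of polynomial size, or for CNF formulas of polynomial size and unbounded width.

Several standard hypotheses were refuted in 2026, among them ETH and SETH for CNF formulas of bounded width (see the account in \cite{Agg26}), and the 3SUM, APSP and hyperclique hypotheses \cite{AV26,Fis26}. We assume none of these. As far as we know, the new algorithms do not extend to branching programs. Moreover, our reductions are deterministic. A deterministic algorithm that violates Theorem \ref{thm main} or \ref{thm size} would therefore decide satisfiability of polynomial-size formulas in deterministic time $O(2^{(1-\xi)\nu})$. By a theorem of Williams \cite{Wil14}, this would prove that $\mathsf{NEXP}$ is not contained in non-uniform $\mathsf{NC}^1$.

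\subsection{Exact Hopsets and Shortcut Sets}

A second reduction, which uses our graphs as gadgets, applies to directed graphs. A hopset with $\epsilon=0$ is called \emph{exact}. A \emph{shortcut set} with diameter $\beta$ is a subset $H$ of the transitive closure of $G$ such that every reachable pair is joined by a path with at most $\beta$ edges in $G\cup H$.

Shortcut sets with diameter $n^{1/2+o(1)}$ can be built in near-linear time \cite{JLS19}. Shortcut sets of near-linear size with diameter $\tilde O(n^{1/3})$ exist \cite{KP22}, and for $O(m)$ edges a lower bound of $\tilde\Omega(n^{2/9})$ is known \cite{HXX25}. For exact hopsets of linear size, the folklore hopbound $\tilde O(\sqrt n)$ is optimal in weighted graphs \cite{BH23}, but that proof needs the weights. We show that under BP-SETH, for every constant $0<\delta<1/3$, time $O(N^{1+\delta/3000})$ suffices neither for diameter $N^{1/3-\delta}$ nor for exact hopbound $N^{1/2-\delta}$ in unweighted acyclic digraphs (Theorem \ref{thm directed}). We do not claim that these two bounds are tight.

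\subsection{Technique and Related Work}

Our main reduction turns every satisfying assignment of a program into a long shortest path. The graph has far fewer vertices than there are assignments, so a vertex cannot store an assignment. The missing part, which we call the \emph{direction}, is guessed again, symbol by symbol, in every stage of the path. Convexity forces a nearly shortest path to make the same guess almost every time, and so the program can read its input repeatedly. We then prove that a hopset with a small hopbound contains a long edge of nearly tight weight. From the endpoints and the weight of this edge alone, we either find a satisfying assignment or deduce that one exists.

Several ingredients come from earlier work. Forcing straight paths by convexity goes back to Behrend \cite{Beh46}, and was used for shortcuts and distance preservers in \cite{Hes03,CE06}. Moving one coordinate at a time is Hesse's idea \cite{Hes03}. The hierarchy of geometrically growing weights is due to \cite{ABP18}, and our \emph{lower levels} adapt their construction, in which an outer direction names an entire inner path. Our \emph{upper levels} constrain only one inner product of each inner position. This device resembles constructions of graphs with large induced matchings and with disjoint unique paths \cite{FLN02,AMS12,AKNS24}. It is the reason that the upper levels yield $1/\rho$, and not just $\log(1/\rho)$. Reductions from satisfiability and hyperclique problems to path problems in sparse graphs appear in \cite{LVW18}.

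The closest work on the difficulty of \emph{constructing} such objects concerns shortcuts and exact hopsets. Haeupler, Roeyskoe and Zhang \cite{HRZ26} prove lower bounds for \emph{certified} ones, a structural class designed to capture efficient constructions. Bodwin and Samborska \cite{BS26} prove communication lower bounds for shortcut sets. They use the fact that a shortcut over a unique path vouches for every edge that it bypasses, and so does our Section \ref{sec directed}. The bounds in these two papers are unconditional, but they do not limit the running time of general algorithms.

\subsection{Preliminaries}

Logarithms are binary. Unless stated otherwise, $[i,j]$ is an interval of integers. Floors and remainders are applied to vectors coordinatewise, and $x[s]$ is coordinate $s$ of $x$.

A \emph{$q$-way program} is an acyclic digraph with a start node, an accepting sink and a rejecting sink. Every non-sink node queries a variable with values in $[0,q-1]$, and has one outgoing arc for each value. The \emph{length} of the program is the largest number of arcs on a path. A Boolean branching program is a $2$-way program. If $q$ is a power of two, grouping its variables into words of $\log q$ bits makes it a $q$-way program with the same nodes.

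\subsubsection{The Computation Model}
We use the word RAM with words of $O(\log N)$ bits. A randomized algorithm must produce a correct output with probability at least $2/3$. A PRAM algorithm can be simulated in time proportional to its work, so our lower bounds apply to PRAM work as well.

\subsection{Outline}
Section \ref{sec construction} defines the hard graphs and studies their walks. Section \ref{sec analysis} shows how a hopset decides satisfiability, and derives Theorems \ref{thm main}, \ref{thm size} and \ref{thm const}. Section \ref{sec directed} treats directed graphs. Appendix \ref{app upper} contains the matching upper bound.

\section{The Construction}\label{sec construction}

The construction has constant integer parameters $h\ge0$, $k\ge1$, $r\ge2^h$ and $d\ge1$, and two more integer parameters $p,\ell\ge2$. Set
\[ K=h+k,\qquad q=p^r,\qquad \psi=rk+2^h-1 . \]
There are $K$ \emph{levels}. A level $i\in[1,h]$ is \emph{lower}, and has alphabet size $q_i=p^{2^{i-1}}$. A level $i\in[h+1,K]$ is \emph{upper}, and has $q_i=q$. Thus $\prod_i q_i=p^\psi$, and $q_i^2$ divides $q_j$ whenever $i$ is lower and $j>i$. The two kinds of levels mirror the two kinds of phases behind \eqref{eq EM}. Theorem \ref{thm main} needs only the case $h=0$, $r=1$.

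The input is a $q$-way program $P$ with $S$ nodes and length less than $\ell$. Its $(k+1)d$ variables are arranged in vectors $\theta,a_{h+1},\dots,a_K\in[0,q-1]^d$. We write $\theta_i=\theta\bmod q_i$.

The \emph{type} of an assignment consists of the numbers $\mu_i=\|\theta_i\|^2$ for all levels $i$, and $c_i=\ip{a_i}{\theta}$ for the upper levels $i$. They are all smaller than $dq^2$, so there are $O(q^{4K})$ types. We build one graph $G$ for each type. From now on the type is fixed, and a \emph{direction} is a vector $\theta\in[0,q-1]^d$ with $\|\theta_i\|^2=\mu_i$ for all $i$.

\subsection{Stages and Blocks}

The graph $G$ is undirected and layered, and its edges join consecutive layers. It has $\ell^K$ \emph{boundary} layers, numbered from $0$, and $d-1$ \emph{inner} layers between every two consecutive boundaries. For $\tau\in[1,\ell^K-1]$, \emph{stage} $\tau$ extends from boundary $\tau-1$ to boundary $\tau$. Its layers enclose $d$ \emph{gaps}, indexed by $s\in[1,d]$. The \emph{level} of this stage, and of its gaps and edges, is the largest $j$ such that $\ell^{j-1}$ divides $\tau$. Edges of level $j$ have weight $W_j=\ell^{j-1}$.

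For $j\in[0,K]$, the \emph{level-$j$ block} number $g$, where $g\in[0,\ell^{K-j}-1]$, extends from boundary $g\ell^j$ to boundary $(g+1)\ell^j-1$. For $j\ge1$ it consists of $\ell$ blocks of level $j-1$, separated by $\ell-1$ stages of level $j$. These stages and their gaps have \emph{sign} $(-1)^g$. For a vertex $u$, let $t_{i,s}(u)$ be the sum of the signs of the level-$i$ gaps of index $s$ that precede the layer of $u$. Since the signs alternate from block to block, $t_{i,s}(u)\in[0,\ell-1]$.

Let $\clk(u)$, the \emph{clock} of $u$, be the number of the last boundary at or before the layer of $u$. Let $\pos(u)$ be the sum of $W_j$ over all gaps that precede this layer, where $j$ is the level of the gap. There are at most $\ell^{K-j+1}$ stages of level $j$, so the position $L$ of the last layer satisfies
\begin{equation}\label{eq L}
L\le Kd\,\ell^K .
\end{equation}
For a walk $Q$ from $u$ to $v$, let $\back(Q)$ be the total weight of its backward steps. Then
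\begin{equation}\label{eq back}
\text{length}(Q)=\pos(v)-\pos(u)+2\back(Q).
\end{equation}

\subsection{Vertices and Edges}

A vertex consists of its layer and of the following fields, which take all possible values.
\begin{itemize}
\item It has \emph{registers} $x_1,\dots,x_K$, where $x_i\in[0,\ell q_i-1]^d$.
\item In an inner layer of a level-$j$ stage, it has \emph{counters} in $[0,dq^2-1]$: a counter $z_j$, and a counter $z_i$ for every upper level $i<j$.
\item In a layer of a level-$(h+1)$ block, it has a node of $P$. In the first layer of the block this must be the start node, and in the last layer it must be the accepting sink.
\end{itemize}

Consider gap $s$ of a stage of level $j$ and sign $\sigma$, a vertex $u$ in the layer before this gap, and a \emph{label} $e\in[0,q_j-1]$. For every level $i$, put
\[ y_i=x_i[s]-t_{i,s}(u)\cdot(e\bmod q_i). \]
We derive from $u$ a tuple $u'$ in the next layer.
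\begin{enumerate}
\item Add $\sigma e$ to $x_j[s]$.
\item For every lower level $i<j$, require $y_i=\lfloor e/q_i\rfloor\bmod q_i$. If $j$ is upper, also require $y_i\in[0,q-1]$ for every upper level $i$.
\item Add $e^2$ to $z_j$, and add $ey_i$ to $z_i$ for every upper level $i<j$. When $s=1$, the counters start from zero. When $s=d$, require that they end at $z_j=\mu_j$ and $z_i=c_i$, and discard them.
\item If $j=h+1$ and the node queries $\theta[s]$ or some $a_i[s]$, replace it by its successor for the value $e$ or $y_i$, respectively. In all other cases with $j\le h+1$, keep the node. A stage of level $j>h+1$ discards the node at its beginning, and writes the start node at its end.
\end{enumerate}
If all requirements hold and $u'$ is a vertex, then $(u,u')$ is an edge. Multiplying the ranges of the fields and of the label shows that $G$ has size
\begin{equation}\label{eq size}
N=O\!\left(S\,\ell^{(d+1)K}q^{2k+1}p^{d\psi}\right),
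\end{equation}
and that it can be built within this time bound.

A \emph{crossing} of a stage is a path of $d$ forward edges from its first layer to its last. Its labels form its \emph{label vector}. For a vertex $u$ and a direction $\theta$, define the \emph{base points} $a_i(u,\theta)\in\mathbb Z^d$ by
\[ a_i(u,\theta)[s]=x_i[s]-t_{i,s}(u)\,\theta_i[s], \]
and write $\lambda(u,\theta)=(\theta,a_{h+1}(u,\theta),\dots,a_K(u,\theta))$. Note that $a_i(\cdot,\theta)$ is unchanged along every edge of level other than $i$. It is also unchanged along a level-$i$ edge in gap $s$ whose label is $\theta_i[s]$. We say that register $i$ of $u$ \emph{fits} $\theta$ if
\[
\ip{a_i(u,\theta)}{\theta}=c_i\quad\text{($i$ upper)},\qquad\qquad
a_i(u,\theta)=\lfloor\theta/q_i\rfloor\bmod q_i\quad\text{($i$ lower)}.
\]

\begin{lemma}\label{lem crossing}
The label vector $\eta$ of a crossing of a level-$j$ stage satisfies $\|\eta\|^2=\mu_j$. If $\eta=\theta_j$ for a direction $\theta$, then all registers $i<j$ fit $\theta$ at all vertices of the crossing.
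\end{lemma}
\begin{proof}
The first assertion is the final test on $z_j$. Suppose that $\eta=\theta_j$, and let $i<j$. The base point $a_i=a_i(\cdot,\theta)$ is constant along the crossing, and in gap $s$ we have $y_i=a_i[s]$. If $i$ is upper, the final test on $z_i$ gives $\ip{a_i}{\theta}=c_i$. If $i$ is lower, rule 2 gives $a_i=\lfloor\theta_j/q_i\rfloor\bmod q_i$. This equals $\lfloor\theta/q_i\rfloor\bmod q_i$, because $q_i^2$ divides $q_j$.
\end{proof}

\begin{lemma}\label{lem line}
Suppose that $P$ accepts an assignment $\lambda=(\theta,a_{h+1},\dots,a_K)$ of the given type. Then $G$ has a path of forward edges from its first layer to its last, such that at each of its vertices $u$ all registers fit $\theta$ and $\lambda(u,\theta)=\lambda$.
\end{lemma}
\begin{proof}
For lower $i$, put $a_i=\lfloor\theta/q_i\rfloor\bmod q_i$. Start with $x_i=a_i$ for all $i$, and use the label vector $\theta_j$ in every stage of level $j$. The base points remain equal to the vectors $a_i$. Hence the registers and counters stay in range, and the requirements of rules 2 and 3 hold. Each stage of level $h+1$ advances the run of $P$ on $\lambda$ by at least one step, unless the run has ended. A level-$(h+1)$ block has $\ell-1$ such stages, so the accepting sink is reached by its last layer.
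\end{proof}

\subsection{Walks with Few Backward Steps}

A \emph{$\theta$-crossing} of a level-$j$ stage is a crossing with label vector $\theta_j$, at whose vertices all registers fit $\theta$. A vertex $u$ is \emph{$(\theta,j)$-aligned} if its registers $j,\dots,K$ fit $\theta$ and, in case $u$ is in an inner layer of a stage of some level $g\ge j$, it lies on a crossing with label vector $\theta_g$. The vertices of a $\theta$-crossing are $(\theta,j)$-aligned for every $j$.

The next lemma shows that aligned endpoints dictate the guesses made between them.

\begin{lemma}\label{lem rigid}
Let $Q$ be a walk between two $(\theta,j)$-aligned vertices that makes no backward step of level at least $j$. Then in every stage of level at least $j$, the edges of $Q$, if there are any, form a subpath of a $\theta$-crossing.
\end{lemma}
\begin{proof}
If an endpoint of $Q$ is in an inner layer of such a stage, extend $Q$ to a boundary along the crossing given by the definition of alignment. This adds only forward steps and preserves the base points, so the new endpoints are aligned too. Now $Q$ uses each stage of level at least $j$ either not at all or in a single crossing.

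We treat the levels $i=K,K-1,\dots,j$ in turn. Remove from $Q$ its crossings of level greater than $i$, which are already known to be $\theta$-crossings. Each remaining piece stays in one level-$i$ block, and registers $j,\dots,K$ fit $\theta$ at both of its ends. Let $\eta^1,\dots,\eta^t$ be the label vectors of the level-$i$ crossings in this piece, and let $\sigma$ be their common sign. Along the piece, $a_i(\cdot,\theta)$ changes by $\sigma\sum_g(\eta^g-\theta_i)$. As register $i$ fits at both ends, this change is orthogonal to $\theta_i$. (For lower $i$ it is zero.) By Lemma \ref{lem crossing}, $\|\eta^g\|^2=\mu_i=\|\theta_i\|^2$, and therefore
\[ 0=\sum_g\ip{\eta^g-\theta_i}{\theta_i}=-\frac12\sum_g\|\eta^g-\theta_i\|^2 . \]
So every $\eta^g$ equals $\theta_i$. Consequently the base points of levels $i,\dots,K$ are constant on the piece, and these registers fit throughout. On the level-$i$ crossings, the registers below $i$ fit by Lemma \ref{lem crossing}.
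\end{proof}

A \emph{$\theta$-passage} of a level-$i$ block is a walk inside the block, from its first layer to its last, such that all registers fit $\theta$ at both ends. It is \emph{clean} if it makes no backward step of level $i$.

\begin{lemma}\label{lem passage}
Let $Q$ be a $\theta$-passage of a block of level $i\ge1$.
\begin{enumerate}
\item If $Q$ is clean, then it consists of $\theta$-passages of the $\ell$ sub-blocks, joined by $\theta$-crossings.
\item If $Q$ is clean and $i=h+1$, then $P$ accepts $\lambda(w,\theta)$ for every vertex $w$ of $Q$.
\item If $i\ge h+1$ and $\back(Q)<W_i$, then $P$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion is Lemma \ref{lem rigid} with $j=i$.

For the second, all level-$(h+1)$ crossings of $Q$ have label vector $\theta$, so $\lambda=\lambda(w,\theta)$ does not depend on $w$. By rule 2, its entries are in $[0,q-1]$. The node is unchanged along edges of lower levels, in either direction. On level $h+1$, rule 4 moves it according to $\lambda$. It begins at the start node and ends at the accepting sink, so $P$ accepts $\lambda$.

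For the third, $\back(Q)<W_i$ implies that $Q$ is clean. If $i=h+1$, the second assertion applies. Otherwise, one of the $\ell$ passages of the sub-blocks has backward weight less than $W_i/\ell=W_{i-1}$, and we conclude by induction on $i$.
\end{proof}

\section{Analysis of the Construction}\label{sec analysis}

We now show how to decide satisfiability from a hopset of $G$. Set
\begin{equation}\label{eq eps}
\epsilon=\frac1{100Kd\ell},\qquad \beta=\frac{\ell^K}{16}.
\end{equation}
The difficulty is that a hopset does not tell us which paths its edges represent. Also, the endpoints of its edges need not lie on the path of Lemma \ref{lem line}.

\subsection{Straight Hops}

A \emph{hop} is a triple $(u,v,\omega)$ with $d_G(u,v)\le\omega<\infty$. Every edge of $G$ or of a hopset gives two hops, one for each orientation. The \emph{span} of a hop is $\Delta=\clk(v)-\clk(u)$, and its \emph{slack} is $\omega-(\pos(v)-\pos(u))\ge0$. If $\Delta\ge4$, the \emph{level} of the hop is the integer $j\in[1,K]$ with $4\ell^{j-1}\le\Delta<4\ell^j$. The hop is \emph{$\theta$-straight} if
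\begin{enumerate}
\item its span is at least $4$;
\item its slack is at most $\Delta/(2\ell)$; and
\item $u$ and $v$ are $(\theta,j)$-aligned, where $j$ is its level.
\end{enumerate}
Let $Q$ be a shortest $u$--$v$ path for such a hop. By \eqref{eq back},
\begin{equation}\label{eq straight}
\back(Q)\le\frac{\Delta}{4\ell}<W_j ,
\end{equation}
so Lemma \ref{lem rigid} applies to $Q$. The $\Delta-1$ stages numbered $\clk(u)+2,\dots,\clk(v)$ lie entirely between $u$ and $v$. At least $\Delta/\ell^{j-1}-1\ge3$ of these numbers are divisible by $\ell^{j-1}$, so at least this many of these stages have level at least $j$.

\begin{lemma}\label{lem sound}
If there is a $\theta$-straight hop of level $j\ge h+2$, then $P$ is satisfiable.
\end{lemma}
\begin{proof}
The path $Q$ traverses the stages just counted by $\theta$-crossings. Between two consecutive ones, it makes a $\theta$-passage of a level-$(j-1)$ block. The number of these passages is at least $\Delta/\ell^{j-1}-2\ge\Delta/(2\ell^{j-1})$. By \eqref{eq straight}, one of them has backward weight at most $\ell^{j-2}/2<W_{j-1}$. Now apply Lemma \ref{lem passage}(3).
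\end{proof}

Conversely, if $P$ accepts an assignment of the given type, no hopset can avoid straight hops.

\begin{lemma}\label{lem complete}
Suppose that $P$ accepts an assignment of the given type, with direction $\theta$. Let $H$ be a $(1+\epsilon,\beta)$-hopset for $G$, with the parameters in \eqref{eq eps}. Then some edge of $H$ gives a $\theta$-straight hop $(u,v,\omega)$ such that either its level is at least $h+2$, or $P$ accepts $\lambda(u,\theta)$.
\end{lemma}
\begin{proof}
The endpoints of the path of Lemma \ref{lem line} are at distance $L$. So they are joined in $G\cup H$ by a sequence of at most $\beta$ hops whose slacks sum to at most $\epsilon L\le\ell^{K-1}/100$, by \eqref{eq L}. Replace each hop by a shortest path in $G$. The result is a $\theta$-passage $Q$ of the level-$K$ block, with $\back(Q)\le\ell^{K-1}/200$.

Associate with each of these hops that has positive span the real interval from $\clk(u)$ to $\clk(v)$. These intervals cover the real interval from $0$ to $\ell^K-1$, whose length is at least $\ell^K/2$. Discard the following points.
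\begin{itemize}
\item The intervals of hops with span at most $3$. Their total length is at most $3\beta=3\ell^K/16$.
\item The intervals of hops with slack greater than $\Delta/(2\ell)$. Their total length is at most $2\ell\cdot\ell^{K-1}/100=\ell^K/50$.
\item For each backward step of $Q$, of any level $i$, the points within distance $5\ell^i$ of the clock at which the step ends. Their total length is at most $10\ell\cdot\back(Q)\le\ell^K/20$.
\end{itemize}
These bounds sum to less than $\ell^K/2$, so some point $\zeta$ survives. Let $(u,v,\omega)$ be a hop whose interval contains $\zeta$. It satisfies the first two conditions of straightness. It comes from $H$, since edges of $G$ have span at most $1$. Let $j$ be its level.

Let $w$ be a vertex of $Q$ with $\clk(u)\le\clk(w)\le\clk(v)$. We show that $w$ is $(\theta,j)$-aligned, by descending through the levels $i=K,\dots,j$. Suppose that $w$ lies on a subwalk $Q_i$ of $Q$ that is a $\theta$-passage of a level-$i$ block; initially $Q_K=Q$. All clocks in this block are within $4\ell^j+\ell^i\le5\ell^i$ of $\zeta$. Since $\zeta$ survived, $Q_i$ is clean. By Lemma \ref{lem passage}(1), there are two cases.

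\textbf{Case 1:} $w$ is an inner vertex of a $\theta$-crossing of level $i$ in $Q_i$. Then $w$ is aligned, and we stop.

\textbf{Case 2:} $w$ lies on a $\theta$-passage $Q_{i-1}$ of a sub-block. If $i>j$, we continue with $Q_{i-1}$. If $i=j$, then $Q_{j-1}$ has no edge of level at least $j$. So registers $j,\dots,K$ fit at $w$ as they do at the start of $Q_{j-1}$, and $w$ is aligned.

Taking $w=u$ and $w=v$ shows that the hop is $\theta$-straight.

Finally, suppose that $j\le h+1$. If $u$ lies in a level-$(h+1)$ block, let $w=u$. Otherwise the descent for $u$ stops in Case 1, at a $\theta$-crossing of level at least $h+2$, and we let $w$ be the last vertex of this crossing. In both situations $w$ lies in a level-$(h+1)$ block, $\lambda(w,\theta)=\lambda(u,\theta)$, and $\clk(u)\le\clk(w)\le\clk(u)+1$. The descent for $w$ reaches a clean passage $Q_{h+1}$. By Lemma \ref{lem passage}(2), $P$ accepts $\lambda(u,\theta)$.
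\end{proof}

\subsection{Analysis of the Running Time}

We cannot afford to try all directions for every edge of $H$. The next lemma shows that the endpoints of a straight hop leave few candidates. For $h=0$ and $r=1$ they leave only one.

\begin{lemma}\label{lem decode}
Given $u$ and $v$, one can compute in time $O(\ell^K+p^{d(r-2^h)})$ a list of at most $p^{d(r-2^h)}$ vectors that contains every $\theta$ for which some hop $(u,v,\omega)$ is $\theta$-straight.
\end{lemma}
\begin{proof}
We describe the computation for a $\theta$-straight hop of level $j$. If one of its steps is undefined, the list is empty.

Let $g$ be the highest level of a stage that lies entirely between $u$ and $v$. We saw that $g\ge j$. All level-$g$ gaps between $u$ and $v$ belong to one level-$g$ block, since distinct blocks are separated by a stage of a higher level. So they have the same sign, and $t_{g,s}(v)\ne t_{g,s}(u)$ for every $s$. By Lemma \ref{lem rigid}, coordinate $s$ of register $g$ changes from $u$ to $v$ by exactly $(t_{g,s}(v)-t_{g,s}(u))\,\theta_g[s]$. This determines $\theta_g$. If $g$ is upper, then $\theta=\theta_g$.

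Otherwise, we treat $i=g,\dots,h$ in turn. From $\theta_i$ we compute $a_i(u,\theta)$. Register $i$ of $u$ fits, so this vector equals $\lfloor\theta/q_i\rfloor\bmod q_i$, and we learn $\theta\bmod q_i^2$. In the end we know $\theta\bmod p^{2^h}$, and we list its $p^{d(r-2^h)}$ completions. The level $g$ and the offsets are found by scanning the $O(\ell^K)$ layers.
\end{proof}

The \emph{test} of a set $H$ goes over its hops of span at least $4$, and over the directions $\theta$ on their lists. It answers yes if $\lambda(u,\theta)$ is an assignment that $P$ accepts, or if the hop has level at least $h+2$ and satisfies the three conditions of straightness. Running $P$ takes $O(\ell)$ time. To check that an inner vertex lies on a crossing with a given label vector, we undo rule 1 and simulate this crossing. Hence the test takes $O(\ell^Kp^{d(r-2^h)})$ time per edge.

Let $H$ be a $(1+\epsilon,\beta)$-hopset. If $P$ is unsatisfiable, the test answers no, by Lemma \ref{lem sound}. If $P$ accepts an assignment of the given type, it answers yes, by Lemmas \ref{lem complete} and \ref{lem decode}.

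For given $\rho$ and $\kappa$, call the triple $(h,k,r)$ \emph{feasible} if
\begin{equation}\label{eq feasible}
(1+\rho)\psi<r(k+1)\qquad\text{and}\qquad\psi<\kappa .
\end{equation}

\begin{lemma}\label{lem time}
Let $(h,k,r)$ be feasible. Suppose that an algorithm with work exponent $\rho$ and size parameter $\kappa$ builds hopsets with the parameters in \eqref{eq eps} for the graphs of all types. Then satisfiability of $P$ can be decided in time
\[ O\!\left(q^{(k+1)d}\cdot p^{-\Gamma d}\cdot(S\ell^dp)^C\right). \]
The constants $\Gamma,C>0$ depend only on $\rho,\kappa,h,k,r$ and on the exponents in the factors $\epsilon^{-O(1)}$. In particular, they do not depend on $d$.
\end{lemma}
\begin{proof}
For each type we build $G$, compute a hopset and test it. If the algorithm is randomized, we take the majority answer of $O(K\log q)$ runs. We report that $P$ is satisfiable if some type answers yes.

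Ignore factors bounded by $O((S\ell^dp)^{C})$, with $C$ as in the statement. These include the number of types, the repetitions, and the factors $\ell^K$, $\epsilon^{-O(1)}$ and $N^{o(1)}$. By \eqref{eq size}, building the graphs and the hopsets then costs $p^{d(1+\rho)\psi}$. The tests cost
\[ p^{d(1+1/\kappa)\psi}\cdot p^{d(r-2^h)}=p^{d(r(k+1)-1+\psi/\kappa)} . \]
Since $q^{(k+1)d}=p^{dr(k+1)}$, we may take $\Gamma=\min\{r(k+1)-(1+\rho)\psi,\ 1-\psi/\kappa\}$.
\end{proof}

\subsection{Setting the Parameters}

\begin{lemma}\label{lem general}
Assume BP-SETH, and let $(h,k,r)$ be feasible for $\rho$ and $\kappa$. Every algorithm with work exponent $\rho$, size parameter $\kappa$ and hopbound exponent $b$ has $b\ge h+k$.
\end{lemma}
\begin{proof}
Suppose that $b<K$. Fix an integer $d\ge(3C+1)/\Gamma$, and let $\gamma=1/(d^2r(k+1))$. Consider a branching program with $\nu$ Boolean variables and $S\le2^{\gamma\nu}$ nodes. By adding $O(1)$ unused variables, we make $\gamma\nu$ an integer. Set $\ell=2^{\gamma\nu}$ and $p=\ell^d$. Then $q^{(k+1)d}=2^\nu$, and the program is a $q$-way program on $(k+1)d$ variables, of length less than $\ell$.

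By \eqref{eq size}, $N=\ell^{O(1)}$. For the value of $\epsilon$ in \eqref{eq eps}, the algorithm therefore has hopbound $\ell^{b+o(1)}$. For large $\nu$ this is at most $\ell^K/16$. Lemma \ref{lem time} now decides satisfiability in time $O(2^\nu p^{3C-\Gamma d})=O(2^\nu/p)=O(2^{(1-\gamma d)\nu})$, contradicting BP-SETH.
\end{proof}

We can now determine the optimal exponent.

\begin{theorem}\label{thm main}
Assume BP-SETH, and let $0<\rho<1$ be a constant. Consider algorithms that receive a weighted undirected graph and $\epsilon$ as input, and have work exponent $\rho$. Each of them, even if randomized, has hopbound exponent at least $\lceil1/\rho\rceil-1$. Unconditionally, a deterministic algorithm with work exponent $\rho$ attains this value.
\end{theorem}
\begin{proof}
Let $k=\lceil1/\rho\rceil-1$, so that $1/(k+1)\le\rho<1/k$. The output is no larger than the running time, so the algorithm has size parameter $\kappa=1/\rho$. For $h=0$ and $r=1$ we have $\psi=k$, and both conditions in \eqref{eq feasible} say that $k\rho<1$. The lower bound follows from Lemma \ref{lem general}, and the upper bound from Lemma \ref{lem upper}.
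\end{proof}

\begin{theorem}\label{thm size}
Assume BP-SETH, and let $0<\rho\le1/3$ and $\kappa\ge1/\rho^2$ be constants. Every algorithm that receives a weighted undirected graph and $\epsilon$ as input, and has work exponent $\rho$ and size parameter $\kappa$, has hopbound exponent at least
\[ \lfloor1/\rho\rfloor+\lfloor\log(\kappa\rho^2)\rfloor-2 . \]
\end{theorem}
\begin{proof}
Let $k=\lfloor1/\rho\rfloor-2\ge1$, $h=\lfloor\log(\kappa\rho^2)\rfloor\ge0$ and $r=(k+1)2^h$. Then $\psi<2^h(k^2+k+1)$ and $\rho\le1/(k+2)$. Hence $\psi<2^h/\rho^2\le\kappa$. Also,
\[ (1+\rho)\psi<\frac{k+3}{k+2}\,2^h(k^2+k+1)\le2^h(k+1)^2=r(k+1), \]
because $(k+2)(k+1)^2-(k+3)(k^2+k+1)=k-1\ge0$. So Lemma \ref{lem general} applies.
\end{proof}

For comparison, let $\kappa$ be an integer, and run the algorithm of \cite{EM20} with $\rho-1/\kappa$ in place of $\rho$. It then has work exponent $\rho$ and size parameter $\kappa$. By \eqref{eq EM}, its hopbound exponent is at most
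\[ \log\kappa\rho+\frac{1+\rho^2}{\rho-\rho^2}\ \le\ \log\kappa\rho+\frac1\rho+2 . \]
This exceeds the bound of Theorem \ref{thm size} by at most $\log(1/\rho)+6$. We do not know which side of this remaining gap is correct.

Finally, for programs of constant length the reduction works with constant $\epsilon$. The next theorem applies, in particular, to the two triples chosen above.

\begin{theorem}\label{thm const}
Let $(h,k,r)$ be feasible for $\rho$ and $\kappa$. Suppose that for every constant $\epsilon>0$, some algorithm builds $(1+\epsilon,\beta(\epsilon))$-hopsets with $N^{1+1/\kappa+o(1)}$ edges for weighted undirected graphs in time $N^{1+\rho+o(1)}$. Suppose also that $\beta(\epsilon)$ is independent of $N$, and is $o(\epsilon^{-(h+k)})$ as $\epsilon\to0$. Then there is a constant $\xi>0$ with the following property. For every $f\ge3$ there is $t>f$ such that a randomized algorithm detects $t$-cliques in $f$-uniform hypergraphs on $q$ vertices in time $O(q^{(1-\xi)t})$.
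\end{theorem}
\begin{proof}
There are no factors $\epsilon^{-O(1)}$ here, so $\Gamma$ and $C$ depend only on $\rho,\kappa,h,k,r$. Given $f$, fix an integer $d\ge\max\{f,\,2C(rf+1)/\Gamma\}$, and let $t=(k+1)d$. Adding isolated vertices, which increases $q$ by a constant factor, we may assume that $q=p^r$.

The program has one variable for each vertex of the clique. It reads each set of $f$ variables in turn, and rejects if their values do not form a hyperedge. It has $S=O(q^f)$ nodes and constant length. Choose a constant $\ell$ that exceeds this length and satisfies $\beta(1/(100Kd\ell))\le\ell^K/16$. Lemma \ref{lem time} gives time $O(q^tp^{-\Gamma d/2})=O(q^{(1-\xi)t})$, where $\xi=\Gamma/(2r(k+1))$.
\end{proof}

\section{Exact Hopsets and Shortcut Sets in Directed Graphs}\label{sec directed}

So far a hopset edge has testified that one assignment is accepted. In this section a single edge testifies that many assignments are rejected.

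Fix a constant $0<\delta<1/3$, and let $g=\lceil200/\delta\rceil$. Let $D=2$ for exact hopsets, and $D=3$ for shortcut sets. The input is a branching program $P$ with $\nu$ Boolean variables. After adding $O(1)$ unused variables, we can write
\[ 2^\nu=M^D\cdot q^{1/2}\cdot q^{100},\qquad M=q^g, \]
where $q$ is a power of $16$. We assume that $P$ has at most $q^{1/4}$ nodes, which is $2^{\gamma\nu}$ for a constant $\gamma>0$. We view an input of $P$ as a triple $(y,o,\lambda)$, with a \emph{cell} $y\in[1,M]^D$, an index $o\in[1,q^{1/2}]$, and $\lambda\in[0,q-1]^{100}$.

\subsection{Constructing the Graph}

For a cell $y$, let $P_y$ be a $q$-way program that accepts $\lambda$ if and only if $P$ rejects $(y,o,\lambda)$ for all $o$. Chaining $q^{1/2}$ restrictions of $P$ gives such a program with at most $\ell=q^{3/4}$ nodes.

Apply Section \ref{sec construction} to $P_y$ with $h=0$, $k=r=1$ and $d=50$, and orient all edges forward. There are $O(q^4)$ types. Fix one, and call the resulting graph the \emph{gadget} of $y$. It is unweighted, and by \eqref{eq size} its size is $O(q^{92})$. Let $\lambda_1,\dots,\lambda_J$ be the assignments of this type, so $J\le q^{100}$. For $\lambda_i=(\theta,a)$, \emph{entry} $i$ of the gadget is the vertex of its first layer with register $a$, and \emph{exit} $i$ is the vertex of its last layer with register $a+(\ell-1)\theta$. By Lemmas \ref{lem line} and \ref{lem passage}(2), entry $i$ reaches exit $i$ if and only if $P_y$ accepts $\lambda_i$. In this case we call the pair $(y,i)$ \emph{open}.

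Define $w_i=(i,J^2-i^2)$ if $D=2$, and $w_i=(1,i,i^2)$ if $D=3$. The graph $\mathcal G$ consists of all gadgets and of \emph{links}. Whenever $y$ and $y+w_i$ are cells, a link of index $i$ leads from exit $i$ of $y$ to entry $i$ of $y+w_i$. Links increase the first coordinate, so $\mathcal G$ is acyclic. Its size is $O(M^D(q^{92}+J))$. Summed over all types, this is $O(M^Dq^{100})$.

A path from $u$ to $v$ with $t$ links has length
\begin{equation}\label{eq links}
t(L+1)+\pos(v)-\pos(u),
\end{equation}
where $L$ and the positions refer to the gadgets.

\begin{lemma}\label{lem links}
Consider a path in $\mathcal G$ from cell $y$ to cell $y+tw_i$, for an integer $t\ge0$. If $D=2$, assume that it has at most $t$ links. Then it has exactly $t$ links, all of index $i$.
\end{lemma}
\begin{proof}
The vectors of its links sum to $tw_i$. If $D=2$, we have $\ip{w_j}{(2i,1)}=J^2+i^2-(i-j)^2$. At most $t$ such terms can sum to $t(J^2+i^2)$ only if there are $t$ of them, all with $j=i$. If $D=3$, we have $\ip{w_j}{(i^2,-2i,1)}=(i-j)^2$, and these terms must sum to zero.
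\end{proof}

\subsection{Certifying Open Pairs}

Let $H$ be an exact hopset (if $D=2$) or a shortcut set (if $D=3$) for $\mathcal G$, with hopbound or diameter $\beta$. Consider an edge of $H$ from cell $y$ to cell $y+tw_i$, for an integer $t\ge2$. If $D=2$, suppose also that its weight equals \eqref{eq links}. We say that such an edge \emph{certifies} the pairs $(y+t'w_i,\,i)$ for $t'\in[1,t-1]$.

\begin{lemma}\label{lem certify}
Every certified pair is open. If all pairs are open, then at most $3(\beta+1)J^3M^{D-1}$ pairs are not certified.
\end{lemma}
\begin{proof}
The endpoints of a certifying edge are joined by a path in $\mathcal G$, which for $D=2$ has at most $t$ links. By Lemma \ref{lem links}, this path traverses each intermediate gadget from entry $i$ to exit $i$. This proves the first assertion.

A \emph{track} of index $i$ is a maximal sequence of cells $y,y+w_i,y+2w_i,\dots$. The entries of $w_i$ lie in $[0,J^2]$, so there are at most $DJ^2M^{D-1}$ tracks of each index. Suppose that all pairs are open. Then entry $i$ of the first cell of a track reaches exit $i$ of its last cell, along the track. By Lemma \ref{lem links}, every path between them (for $D=2$, every shortest path) uses exactly the links of the track.

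Take a path between them in $\mathcal G\cup H$ with at most $\beta$ edges, and of exact length if $D=2$. Expanding its edges gives a path as above. So its vertices lie in the cells of the track, in order, and for $D=2$ its edges have the weights in \eqref{eq links}. Each cell $y'$ of the track that contains none of these at most $\beta+1$ vertices is bypassed by an edge of $H$, and this edge certifies $(y',i)$. Summing over the tracks gives the bound.
\end{proof}

\begin{theorem}\label{thm directed}
Assume BP-SETH, and let $0<\delta<1/3$ be a constant. No randomized algorithm with running time $O(N^{1+\delta/3000})$ computes, for every unweighted acyclic digraph with $N$ vertices and edges, an exact hopset with hopbound $N^{1/2-\delta}$. The same holds for shortcut sets with diameter $N^{1/3-\delta}$.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists, and run it on the graph $\mathcal G$ of each type. We have $N=O(q^{gD+100})$ and $gD\delta\ge400$, so $\beta=N^{1/D-\delta}=O(Mq^{-350})$. For large $q$, the bound of Lemma \ref{lem certify} is thus at most $M^D$.

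The vectors $w_i$ are pairwise non-parallel, and the ratio of their first two coordinates is monotone in $i$. So each edge of $H$ certifies an interval of at most one track, which we find by binary search. Using prefix sums along the tracks, we find all uncertified pairs in time $\tilde O(|H|+JM^D)$. If there are more than $M^D$ of them, some pair is not open. Otherwise we check each of them by running $P_y$, in total time $O(M^D\ell)$. In either case we learn whether all pairs are open. We repeat this $O(\nu)$ times and take the majority answer.

The program $P$ is unsatisfiable if and only if all pairs of all types are open. Since $gD+100\le700/\delta$, we have $N^{\delta/3000}=O(q^{1/4})$. The total time is therefore
\[ M^Dq^{100}\cdot q^{1/4}\cdot\nu^{O(1)}=2^\nu q^{-1/4}\nu^{O(1)}, \]
which contradicts BP-SETH.
\end{proof}

\appendix
\section{The Matching Upper Bound}\label{app upper}

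The construction below is that of Thorup and Zwick \cite{TZ05}, and its analysis as a hopset follows \cite{HP19,EN19b}. Those papers choose the hierarchy so as to minimize the size. We need the choice that minimizes the time, so we include the argument.

\begin{lemma}\label{lem upper}
For every constant integer $k\ge1$, a deterministic algorithm computes in time $\tilde O(Nn^{1/(k+1)})$ a set $H$ that is a $(1+\epsilon,(3\lceil12(k+1)/\epsilon\rceil)^k)$-hopset for every $0<\epsilon<1$.
\end{lemma}
\begin{proof}
We treat each connected component separately. Let $V=A_0\supseteq\dots\supseteq A_k\supseteq A_{k+1}=\emptyset$. For every vertex $x$ and every $i\in[0,k]$, join $x$ to a nearest vertex of $A_i$, if there is one, and to all $y\in A_i$ with $d_G(x,y)<d_G(x,A_{i+1})$. The weight of each edge is the distance between its endpoints. By \cite{TZ05}, derandomized in \cite{RTZ05}, a hierarchy and all of these edges can be computed in time $\tilde O(mn^{1/(k+1)})$.

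Fix distinct vertices $u,v$. Put $B=\lceil12(k+1)/\epsilon\rceil$ and $R_i=d_G(u,v)B^{i-k}$. We prove by induction on $i\in[0,k]$ that all $x,y$ with $d_G(x,y)\le R_i$ satisfy at least one of
\[
\text{(a)}\ \ d_G(x,A_{i+1})\le2R_i,\qquad
\text{(b)}\ \ d^{((3B)^i)}_{G\cup H}(x,y)\le\Bigl(1+\frac{12i}B\Bigr)d_G(x,y)+12R_{i-1}.
\]
For $i=0$, if (a) fails then $x=y$ or $(x,y)\in H$.

For $i\ge1$, greedily cut a shortest $x$--$y$ path into segments of length at most $R_{i-1}$, separated by single edges. There are at most $1+d_G(x,y)/R_{i-1}\le B+1$ segments. Replacing any of the segments that satisfy (b) for $i-1$ by the corresponding paths adds at most $(12i/B)\,d_G(x,y)+12R_{i-2}$ to the length. If all segments satisfy (b), we replace all of them.

Otherwise, let $x'$ be the first vertex of the first segment that violates (b), and let $y'$ be the last vertex of the last such segment. By (a), their nearest vertices $x'',y''\in A_i$ are within $2R_{i-1}$ and $3R_{i-1}$ of them, respectively. So $d_G(x'',y'')\le d_G(x',y')+5R_{i-1}$. If $x''\ne y''$ and $(x'',y'')\notin H$, then $d_G(x'',A_{i+1})\le d_G(x'',y'')$. This gives $d_G(x,A_{i+1})\le R_i+7R_{i-1}\le2R_i$, which is (a). In the remaining case we go from $x'$ to $y'$ through $x''$ and $y''$, at an extra cost of at most $10R_{i-1}$, and we replace the segments outside this part.

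Whenever we obtain a path, it has at most $(B+1)(3B)^{i-1}+B+3\le(3B)^i$ edges. Since $10R_{i-1}+12R_{i-2}\le12R_{i-1}$, it satisfies (b).

For $i=k$, (a) is impossible. So (b) holds for $u,v$, and the stretch is at most $1+12(k+1)/B\le1+\epsilon$.
\end{proof}

\end{document}
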